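# AN EXACT QUADRATIC PENALTY FUNCTION FOR NONCONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every quadratic program with a nonempty bounded feasible set is shown to be equivalent to the minimization of one explicit quadratic function subject only to bounds on the variables. Neither convexity nor a constraint qualification is needed. Stationary points, local minima and global minima of the two problems correspond and have equal values, and their level sets are homotopy equivalent. The penalty parameters are finite, and have polynomial bit length for rational data. A homogenized version covers every quadratic program that has a solution, at the price of possible extra stationary points, all of value zero. For a bounded feasible set, successive overrelaxation (SOR) on the penalty function preserves sparsity and converges R-linearly to a Karush-Kuhn-Tucker point from any start. For $C^2$ nonlinear constraints with a compact feasible set, the same formula is exact for all $C^2$ objectives if and only if every face of the feasible set has a local error bound.

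AMS (MOS) Subject Classifications: 90C20, 90C26, 90C30

Key Words: Nonconvex quadratic programming, exact penalty functions, degeneracy, error bounds, SOR methods

## 1. Introduction

Relaxation methods handle bounds on the variables much more easily than general linear inequalities, but each standard way of removing the inequalities from a quadratic program has a cost. The exterior quadratic penalty is inexact, and the $\ell_1$ penalty is nondifferentiable. The classical differentiable exact penalties [4,5,6] assume independent active gradients and are not quadratic when inequalities are present. Han and Mangasarian [11] avoided these costs for strictly convex programs by penalizing the Wolfe dual. Their function is quadratic, so SOR applies to it. If the objective has a direction of negative curvature, however, a nondegenerate local solution is never a local maximum of their function (Remark 1). We give a quadratic penalty function that needs no convexity.

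The idea is most easily seen for the general problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1}$$

with Lagrangian $L(x,u)=f(x)+u^Tg(x)$. The function of [11] is $\theta=L-\frac\beta2\|\nabla_xL\|^2$. Introduce slacks $s\ge0$. When $g(x)+s=0$ and $u\geq 0$, the gap

$$f-\theta=u^Ts+\tfrac\beta2\|\nabla_xL\|^2$$

is nonnegative whether or not (1) is convex, and it vanishes exactly at Karush-Kuhn-Tucker (KKT) points. So instead of maximizing $\theta$ we minimize the objective plus this gap, that is $2f-\theta$. Adding $2u^T(g+s)$ makes the multiplier of the constraint $g+s=0$ vanish. By the principle behind [11], a quadratic penalty for that constraint then has a chance of being exact. The result is

$$\Phi(x,u,s):=f(x)+u^T(g(x)+2s)+\tfrac\alpha2\|g(x)+s\|^2+\tfrac\beta2\|\nabla_xL(x,u)\|^2. \tag{2}$$

For a quadratic program, $\Phi$ is quadratic. Our main results (Theorems 3 and 4) concern a nonempty bounded feasible set, a small $\beta$, a large bound on $u$ and a large finite $\alpha$. Then $\Phi$ has no spurious stationary points, and it reproduces the local minima, the global minima and the homotopy types of the level sets of the program. The constraints may be dependent, the multipliers may be unbounded, and strict complementarity may fail.

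Several ingredients have precedents. For equality constraints, adding the squared constraint residual and the squared Lagrangian gradient to $L$ is due to Di Pillo and Grippo [4]; the use of a small $\beta$ with a large $\alpha$ appears in [2]. Relaxations of linear independence and further developments are in [1,7,14]. The minimum over $u\ge0$ of the gap above is the regularized gap function of Fukushima [10], and an extrapolation similar to $2f-\theta$ is used for minimax problems in [13]. The closest reductions to bound constraints are [11], the quadratic one of Spellucci [19] and the nonquadratic one of [9], all for convex problems. Zhang and Luo [21] gave a primal-dual method that converges linearly on nonconvex quadratic programs, but it is not the minimization of an explicit equivalent quadratic. We know of no earlier quadratic reformulation with the properties of Theorem 3.

Section 2 treats problem (1) and identifies the constraint systems with compact feasible set for which (2) is exact. Section 3 gives the global results for quadratic programs and an SOR method.

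Norms are Euclidean unless marked otherwise, $a_+$ is the positive part of a vector $a$, and $\nabla g$ is the $m\times n$ Jacobian. A subscript $J$ selects components or rows, and $I$ is the identity. A point $z$ of a convex set $Z$ is *stationary* for $h$ if $\nabla h(z)^T(z'-z)\ge0$ for all $z'\in Z$. A *KKT triple* is a point $(x,u,s)$ with

$$\nabla_xL(x,u)=0,\quad g(x)+s=0,\quad u\ge0,\quad s\ge0,\quad u^Ts=0,$$

and $x$ is then a *stationary point* of (1).

## 2. The General Nonlinear Programming Problem

Let $f$ and $g$ be twice continuously differentiable, and let $S=\{x\mid g(x)\le0\}$. For $0<\mu\le\infty$ the penalty problem is

$$\text{minimize}\ \Phi(z)\quad\text{over}\quad Z_\mu:=\{z=(x,u,s)\mid 0\le u_i\le\mu \text{ for all } i,\ s\ge0\}. \tag{3}$$

At a given $z$ we write

$$r=g(x)+s,\quad q=\nabla_xL(x,u),\quad y=x-\beta q,\quad A=\nabla g(x),\quad C=\nabla_{xx}L(x,u).$$

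Differentiating (2) gives

$$\nabla_x\Phi=(I+\beta C)q+\alpha A^Tr,\qquad w:=\nabla_u\Phi=r+s+\beta Aq,\qquad v:=\nabla_s\Phi=2u+\alpha r, \tag{4}$$

and hence

$$g(x)+A(y-x)=2r-w. \tag{5}$$

At a KKT triple, $\Phi=f(x)$ and $\nabla\Phi=(0,s,2u)$. Thus every KKT triple in $Z_\mu$ is stationary for (3). All our converses rest on the following lemma.

**Lemma 1** (Basic inequality). Let $z$ be stationary for (3) and let $\beta\|C\|\le\frac12$. For $\hat x\in S$ put $\hat s=-g(\hat x)$ and $e=g(x)-g(\hat x)-A(x-\hat x)$. Then

$$\alpha\|r\|^2+2u^Ts\le-q^T(I+\beta C)(x-\hat x)+2u^T\hat s+\alpha r^Te. \tag{6}$$

If also $u^T\hat s=0$, then

$$\alpha\|r\|^2+\tfrac\beta2\|q\|^2+2u^Ts\le\tfrac32\|q\|\,\|y-\hat x\|+\alpha r^Te. \tag{7}$$

**Proof.** Multiply $r=A(x-\hat x)+(s-\hat s)+e$ by $\alpha r$. Stationarity gives $\alpha A^Tr=-(I+\beta C)q$, $v\ge0$ and $v^Ts=0$. Therefore

$$\alpha r^T(s-\hat s)=(v-2u)^T(s-\hat s)\le2u^T\hat s-2u^Ts,$$

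and (6) follows. For (7), substitute $x-\hat x=\beta q+(y-\hat x)$ and note that the eigenvalues of $I+\beta C$ lie in $[\frac12,\frac32]$. □

To use (7) we need a feasible point near $y$ that is complementary to $u$. For $J\subset\{1,\dots,m\}$ with complement $J'$, define a face and its residual by

$$S_J=\{x\in S\mid g_J(x)=0\},\qquad \rho_J(x)=\|(g_J(x),\,g_{J'}(x)_+)\|.$$

We say that $g$ has *facial error bounds* if, for each $J$ and each $\bar x\in S_J$, the distance from $x$ to $S_J$ is at most a constant times $\rho_J(x)$ for all $x$ near $\bar x$. This holds for affine constraints [12]. It also holds under the constant rank condition [17], and so under linear independence.

Suppose that $S$ is nonempty and compact, and fix a closed ball $X$ containing $S$ in its interior. By compactness, facial error bounds give $H,\delta>0$ such that for every $J$

$$x\in X,\ \ \rho_J(x)\le\delta\quad\Longrightarrow\quad S_J\ne\emptyset\ \text{ and }\ \operatorname{dist}(x,S_J)\le H\rho_J(x). \tag{8}$$

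**Theorem 1** (Exactness under facial error bounds). Let $S$ be nonempty and compact, let $g$ have facial error bounds, and let $\mu<\infty$. There are a neighborhood $N$ of $S$ and a number $\beta_0>0$ such that the following hold for each $\beta\in(0,\beta_0]$ and all sufficiently large $\alpha$.

(a) A point of $Z_\mu$ with $x\in N$ is stationary for $\Phi$ on $Z_\infty$ if and only if it is a KKT triple.

(b) Every KKT triple in $Z_\mu$ whose $x$ is a local solution of (1) is a local minimum of $\Phi$ on $Z_\infty$.

(c) Suppose that some global solution of (1) belongs to a KKT triple in $Z_\mu$. Then the global minima of $\Phi$ on $\{z\in Z_\mu\mid x\in X\}$ are exactly the KKT triples in $Z_\mu$ whose $x$ solves (1) globally.

An error bound for $S$ guarantees multipliers at solutions, so the supposition in (c) holds for large $\mu$.

**Proof.** The letter $c$ denotes constants that are valid for $x\in X$ and $0\le u_i\le\mu+1$ and do not depend on $\alpha$ or $\beta$. In particular $\|q\|,\|A\|,\|C\|\le c$. Take $N$ and $\beta_0\le 1$ so small that $\beta\|C\|\le\frac12$, and that $x,y\in X$ and $\|g(x)_+\|\le\delta$ when $x\in N$.

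(a) Let $z$ be such a stationary point. We first show that

$$\alpha\|r\|\le c. \tag{9}$$

The conditions $v\ge0$, $v^Ts=0$ say that $r_i=\max\{g_i(x),-2u_i/\alpha\}$. Hence $r_+=g(x)_+$ and $\alpha\|r-r_+\|\le c$. By (8) there is $x'\in S$ with $\|x-x'\|\le H\|r_+\|$. Expanding $g(x')\le0$ about $x$ gives

$$r_+^TA(x-x')\ge\|r_+\|^2-c\|r_+\|^3\ge\tfrac12\|r_+\|^2$$

if $N$ is small. Thus $\|r_+\|\le2H\|A^Tr_+\|$. Since $\alpha\|A^Tr\|\le\frac32\|q\|$ by (4), we obtain (9).

Let $J=\{i\mid u_i>0\}$. Stationarity gives $w\ge0$ and $w_J=0$. By (5) and Taylor's formula,

$$\rho_J(y)\le2\|r\|+c\beta^2\|q\|^2.$$

This is at most $\delta$ for small $\beta_0$ and large $\alpha$. So there is $\hat x\in S_J$ with $\|y-\hat x\|\le2H\|r\|+c\beta^2\|q\|^2$. For this point $u^T\hat s=0$ and $\|e\|\le c(\beta^2\|q\|^2+\|r\|^2)$. Now (7) and (9) give

$$(\alpha-c)\|r\|^2+(\tfrac\beta2-c\beta^2)\|q\|^2+2u^Ts\le3H\|q\|\,\|r\|.$$

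If $c\beta_0\le\frac14$ and $(\alpha-c)\beta>9H^2$, this forces $r=0$, $q=0$ and $u^Ts=0$.

(b), (c) We claim that there are $K,\varepsilon>0$ such that, whenever $x\in X$, $s\ge0$ and $\|r\|\le\varepsilon$, some $\hat x\in S$ satisfies

$$-g(\hat x)\le2s,\qquad\|\hat x-x\|\le K\|r\|. \tag{10}$$

If $r=0$, take $\hat x=x$. Otherwise let $\Lambda$ be a Lipschitz constant of $g$ on $X$, and put $M=2+\Lambda H(1+\sqrt m)$. One of the $m+1$ intervals $(M^j\|r\|,M^{j+1}\|r\|]$, $j=0,\dots,m$, contains no $s_i$. For that $j$ let $J=\{i\mid s_i\le M^j\|r\|\}$. Then $\rho_J(x)\le(1+\sqrt m)M^j\|r\|$. For small $\varepsilon$, (8) gives $\hat x\in S_J$ within $H(1+\sqrt m)M^j\|r\|$ of $x$. For $i\notin J$,

$$-g_i(\hat x)\le s_i+\|r\|+\Lambda\|\hat x-x\|\le s_i+M^{j+1}\|r\|\le2s_i.$$

This proves the claim.

From (10),

$$f(\hat x)=L(\hat x,u)-u^Tg(\hat x)\le L(x,u)+2u^Ts+K\|q\|\,\|r\|+cK^2\|r\|^2.$$

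For large $\alpha$ it follows that

$$\Phi(z)\ge f(\hat x)+\tfrac\alpha4\|r\|^2+\tfrac\beta4\|q\|^2. \tag{11}$$

As $z$ tends to a KKT triple $(\bar x,\bar u,\bar s)$, the point $\hat x$ tends to $\bar x$. This proves (b).

Let $f^*$ be the optimal value of (1). If $\|r\|>\varepsilon$, then $\Phi\ge\min_Xf-c\|r\|+\frac\alpha2\|r\|^2>f^*$ for large $\alpha$. Together with (11), this shows that $\Phi\ge f^*$ and that equality requires $r=0$ and $q=0$. In that case $x\in S$ and $\Phi=f(x)+u^Ts$, which proves (c). □

The hypothesis on $g$ cannot be weakened.

**Theorem 2** (Necessity of facial error bounds). Suppose that $g$ does not have facial error bounds. Then there are a $C^2$ objective $f$ and a KKT triple $\bar z$, with $\bar x$ a global solution of (1), such that $\bar z$ is not a local minimum of $\Phi$ on $Z_\infty$ for any $\alpha$ and $\beta$.

**Proof.** There are $J$, $\bar x\in S_J$ and $p^k\to\bar x$ with $\operatorname{dist}(p^k,S_J)>2k\rho_J(p^k)$. Starting at $p^k$, repeat the following move as long as possible: from the current point $p$, go to a point within distance $k\rho_J(p)$ at which $\rho_J<\rho_J(p)/2$. The total distance traveled is at most $2k\rho_J(p^k)$, so the process can neither reach $S_J$ nor converge to it. It therefore stops at a point $x^k$ with $\varepsilon_k:=\rho_J(x^k)>0$, and

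$$\rho_J\ge\varepsilon_k/2\quad\text{on}\quad B_k:=\{x\mid\|x-x^k\|\le k\varepsilon_k\}.$$

Both $\|x^k-p^k\|$ and $k\varepsilon_k$ are at most $\|p^k-\bar x\|$. The balls $B_k$ thus shrink to $\bar x$ without containing it. Keep a subsequence for which they are disjoint and $k\varepsilon_k\le\frac12$.

Let $\psi$ be smooth, with values in $[0,1]$, equal to $1$ near the origin and supported in the unit ball. Put

$$h(x)=\sum_kk\varepsilon_k^2\,\psi\Big(\frac{x-x^k}{k\varepsilon_k}\Big),\qquad f=-\sum_{i\in J}g_i-h.$$

The terms of $h$ have disjoint supports and their $C^2$ norms tend to zero. Hence $h$ is $C^2$, with $h(\bar x)=0$ and $\nabla h(\bar x)=0$. Also $h\le\rho_J$ everywhere, so $f\ge0=f(\bar x)$ on $S$.

Let $\bar u$ be the indicator vector of $J$. Then $L(\cdot,\bar u)=-h$, so $\bar z=(\bar x,\bar u,-g(\bar x))$ is a KKT triple. Let $s^k_J=0$ and $s^k_{J'}=(-g_{J'}(x^k))_+$. Then $(x^k,\bar u,s^k)\to\bar z$, and

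$$\Phi(x^k,\bar u,s^k)=(\tfrac\alpha2-k)\varepsilon_k^2<0=\Phi(\bar z)$$

for large $k$. □

In this proof $\nabla_xL(x^k,\bar u)=0$, and $\varepsilon_k=\|\min\{\bar u,-g(x^k)\}\|$ for large $k$. The example therefore also defeats the classical augmented Lagrangian plus any multiple of the squared KKT residual.

**Corollary 1.** Let $S$ be nonempty and compact. Then $g$ has facial error bounds if and only if, for every $C^2$ objective, every KKT triple at a global solution is a local minimum of $\Phi$ on $Z_\infty$ for some $\alpha,\beta>0$.

## 3. The Quadratic Programming Problem

We now consider

$$\underset{x\in R^n}{\text{minimize}}\ f(x)=\tfrac12x^TCx+d^Tx\quad\text{subject to}\quad Ax\le b, \tag{12}$$

where $C$ is any symmetric matrix and $A$ has no zero row. Equations may be included as pairs of inequalities. The penalty function is the quadratic

$$\Phi=f(x)+u^T(Ax+2s-b)+\tfrac\alpha2\|Ax+s-b\|^2+\tfrac\beta2\|Cx+d+A^Tu\|^2. \tag{13}$$

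Theorem 1(a) says nothing about stationary points far from $S$, or about those created by the bound on $u$. We shall exclude both kinds.

Let $H$ be the largest value of $1/\sigma_{\min}(A_J)$ over the nonempty sets $J$ of linearly independent rows, where $\sigma_{\min}$ is the least singular value. We use two standard facts.

(H1) If a system $l\le Ax\le l'$, with infinite bounds allowed, is consistent, then the distance from any $x$ to its solution set is at most $H\operatorname{dist}(Ax,[l,l'])$. This is Hoffman's bound [12].

(H2) If $a$ is a nonnegative combination of certain rows of $A$, then it is such a combination with a coefficient vector of norm at most $H\|a\|$. This follows from Carathéodory's theorem.

We begin with local minima.

**Lemma 2** (Local minima). Let $\beta\|C\|\le\frac12$ and $\alpha\beta\ge2H^2$. Let $\bar z\in Z_\mu$ be a KKT triple of (12) with $H\|\nabla f(\bar x)\|<\mu\le\infty$. Then $\bar z$ is a local minimum of (3) if and only if $\bar x$ is a local solution of (12).

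**Proof.** We need two comparisons. First, for $z\in Z_\infty$,

$$\hat x\in S,\quad b-A\hat x\le2s,\quad\|\hat x-x\|\le H\|r\|\quad\Longrightarrow\quad f(\hat x)\le\Phi(z). \tag{14}$$

Indeed,

$$f(\hat x)\le L(x,u)+2u^Ts+H\|q\|\,\|r\|+\tfrac12\|C\|H^2\|r\|^2,$$

and the last two terms add up to at most $\frac\beta2\|q\|^2+\frac{3H^2}{4\beta}\|r\|^2$.

Second, for $\xi\in S$ let $p=p(\xi)$ minimize the strongly convex function $f(p)+\frac1{2\beta}\|p-\xi\|^2$ over $S$, and let $u$ be any multiplier for this problem. Then $\nabla_xL(p,u)=(\xi-p)/\beta$ and $u^T(b-Ap)=0$, so

$$\Phi(p,u,b-Ap)=f(p)+\tfrac1{2\beta}\|p-\xi\|^2\le f(\xi). \tag{15}$$

Let $\bar x$ be a local solution, let $E=\{i\mid\bar s_i=0\}$, and let $z\in Z_\mu$ be near $\bar z$. The system $A\hat x\le b$, $(b-A\hat x)_E\le s_E$ is solved by $\bar x$, and $x$ violates it by at most $\|r\|$. By (H1) it has a solution $\hat x$ within $H\|r\|$ of $x$. As $z\to\bar z$ we have $\hat x\to\bar x$, so eventually $(b-A\hat x)_i\le2s_i$ for $i\notin E$ as well. By (14), $\Phi(z)\ge f(\hat x)\ge f(\bar x)=\Phi(\bar z)$.

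Conversely, suppose that $\xi^k\to\bar x$ in $S$ with $f(\xi^k)<f(\bar x)$. The map $p$ is continuous and $p(\bar x)=\bar x$. So $p^k:=p(\xi^k)\to\bar x$, and

$$a^k:=(\xi^k-p^k)/\beta-\nabla f(p^k)\to A^T\bar u.$$

Pass to a subsequence on which the active set $J$ of $p^k$ is constant. Each $a^k$ lies in the closed cone generated by the rows of $A_J$, hence so does $A^T\bar u$. Thus $p^k$ maximizes $\bar u^TAx$ over $S$. That maximum equals $\bar u^Tb$, and so $\bar u_{J'}=0$.

By (H2), the system

$$A^Tu=a^k,\qquad u_{J'}=0,\qquad0\le u_i\le\mu$$

is consistent for large $k$. Hoffman's bound for this system gives solutions $u^k\to\bar u$. The points $(p^k,u^k,b-Ap^k)\in Z_\mu$ tend to $\bar z$, and by (15) their values are below $\Phi(\bar z)$. □

For nonempty bounded $S$ define

$$G=\max_{x\in S}\|\nabla f(x)\|,\qquad\sigma=\max_{x\in S}\|b-Ax\|.$$

Choose $\delta\in(0,1]$ such that $\rho_J>\delta$ on $R^n$ whenever $S_J$ is empty. This is possible because the least violation of an inconsistent linear system is positive.

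**Theorem 3** (Equivalence of (12) with a bound constrained quadratic program). Let $S$ be nonempty and bounded. Let $\beta>0$ satisfy $\beta\|C\|\le\frac12$, and let $2H(G+1)\le\mu<\infty$. There is a number $\alpha_0$, bounded by a universal polynomial in $m,H,G,\sigma,\|A\|,\mu,1/\beta,1/\delta$, such that the following hold for all $\alpha\ge\alpha_0$.

(a) The stationary points of (3) are exactly the KKT triples in $Z_\mu$, and $\Phi(z)=f(x)$ at each of them. Every stationary point of (12) belongs to such a triple.

(b) Such a triple is a local minimum of (3) if and only if $x$ is a local solution of (12).

(c) The level sets of $\Phi$ in $Z_\mu$ are compact, and the two problems have the same optimal value. Such a triple is a global minimum of (3) if and only if $x$ is a global solution of (12).

**Proof.** Put $\nu=\mu\sqrt m$, so that $\|u\|\le\nu$ on $Z_\mu$, and let

$$\varepsilon=\min\Big\{\frac{\beta}{2H+2\nu},\ \frac{\delta}{8\sqrt m}\Big\},\qquad
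\alpha_0=\frac{73mH^2}{\beta}+\frac{2H(G+\nu\|A\|)}{\varepsilon}+\frac{2\nu\sigma}{\varepsilon^2}.$$

For $z\in Z_\mu$ let $x'$ be the projection of $x$ on $S$. Since $Ax-b\le r$, (H1) gives

$$\|x-x'\|\le H\|r\|,\qquad\|\nabla f(x)\|\le G+\|C\|H\|r\|. \tag{16}$$

(a) Let $z$ be stationary for (3). Note that $e=0$ in Lemma 1.

*Step 1: the residual is small.* Apply (6) with $\hat x=x'$ and use (16):

$$\alpha\|r\|^2\le\tfrac32H\|r\|\big(G+\|C\|H\|r\|+\nu\|A\|\big)+2\nu\sigma.$$

If $\|r\|>\varepsilon$, division by $\|r\|^2$ gives $\alpha<\alpha_0$. Hence $\|r\|\le\varepsilon$.

*Step 2: $y$ is close to the face selected by $u$.* This step uses only $\|r\|\le\varepsilon$ and stationarity in $u$. The latter means that $w_i\ge0$ if $u_i<\mu$, and $w_i\le0$ if $u_i>0$. With $\tau=(-w)_+$ we get $u^Tw=-\mu\|\tau\|_1$. By (5), $Ay-b=2r-w$. So for every $p\in S$,

$$(A^Tu)^T(y-p)\ge u^T(Ay-b)\ge\mu\|\tau\|-2\nu\|r\|. \tag{17}$$

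Write $a=A^Tu$ and take $p=x'$. Since $y-x'=(x-x')-\beta\nabla f(x)-\beta a$, (16) and (17) give

$$\beta\|a\|^2\le\|a\|\big(\beta G+\tfrac32H\|r\|\big)+2\nu\|r\|.$$

If $\|a\|>G+1$, division by $\|a\|$ yields $\beta<(\frac32H+2\nu)\varepsilon$, contrary to the choice of $\varepsilon$. Thus $\|a\|\le G+1\le\mu/(2H)$.

Next let $p$ be the projection of $y$ on $S$. By (H1), $\|y-p\|\le H(2\|r\|+\|\tau\|)$. Then (17) gives

$$\mu\|\tau\|-2\nu\|r\|\le\mu\|r\|+\tfrac\mu2\|\tau\|,$$

that is, $\|\tau\|\le(4\sqrt m+2)\|r\|$. Let $J=\{i\mid u_i>0\}$. We have $w_J=-\tau_J$ and $w_{J'}\ge0$, and therefore

$$\rho_J(y)\le2\|r\|+\|\tau\|\le8\sqrt m\,\|r\|\le\delta. \tag{18}$$

*Step 3: all residuals vanish.* By (18), $S_J$ is nonempty. By (H1) it contains a point $\hat x$ with $\|y-\hat x\|\le8\sqrt mH\|r\|$. Inequality (7) becomes

$$\alpha\|r\|^2+\tfrac\beta2\|q\|^2+2u^Ts\le12\sqrt mH\|q\|\,\|r\|.$$

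Since $\alpha\beta>72mH^2$, we conclude that $r=0$, $q=0$ and $u^Ts=0$.

Finally, by (H2) every stationary point of (12) has a multiplier of norm at most $HG<\mu$. This proves (a).

(b) This is Lemma 2.

(c) By (16),

$$\Phi(z)\ge f(x)+u^Tr+\tfrac\alpha2\|r\|^2\ge\min_Sf-(GH+\nu)\|r\|+\tfrac12(\alpha-\|C\|H^2)\|r\|^2.$$

So $r$ is bounded on each level set, and hence so are $x$ and $s$. Therefore (3) has a global minimum. That minimum is stationary, and the remaining assertions follow from (a). □

The equivalence goes beyond minima. The next theorem shows, for example, that at every height the two problems have level sets with the same number of components.

**Theorem 4** (Topology of the level sets). Under the assumptions of Theorem 3, with $\alpha\ge\alpha_0$, the sets $\{z\in Z_\mu\mid\Phi(z)\le\ell\}$ and $\{x\in S\mid f(x)\le\ell\}$ are homotopy equivalent for every real $\ell$.

**Proof.** We use two topological facts.

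(T1) Let the sets $Y_\epsilon$ increase with $\epsilon\in[0,\epsilon_0]$, and let $Y=\{(z,\epsilon)\mid z\in Y_\epsilon\}$ be compact and semialgebraic. Then $Y_\epsilon$ is homotopy equivalent to $Y_0$ for small $\epsilon$.

Indeed, for a continuous nonnegative semialgebraic function on a compact semialgebraic set, the zero set is homotopy equivalent to all sufficiently low level sets [8]. Apply this to the function $\epsilon$ on $Y$. Its level set at height $\epsilon$ deforms onto $Y_\epsilon\times\{\epsilon\}$.

(T2) Let $h_\eta$, $0\le\eta\le1$, be a continuous family of quadratics on a polyhedron $Z$, with all the sets $\{h_\eta\le\ell+1\}$ inside one compact set. If $\ell$ is a stationary value of no $h_\eta$, then the sets $\{h_\eta\le\ell\}$ are all homotopy equivalent.

To see this, use compactness to find $\epsilon\in(0,\frac12)$ such that no $h_\eta$ has a stationary value within $2\epsilon$ of $\ell$. The flow $\dot z=\operatorname{proj}_Z(z-\nabla h_\eta(z))-z$ stays in $Z$ and lowers $h_\eta$ at a rate bounded away from zero in that range. So inclusions between level sets of $h_\eta$ in that range are homotopy equivalences. For $\eta'$ near $\eta$,

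$$\{h_\eta\le\ell-\epsilon\}\subset\{h_{\eta'}\le\ell\}\subset\{h_\eta\le\ell+\epsilon\}\subset\{h_{\eta'}\le\ell+2\epsilon\}.$$

Both compositions of two consecutive inclusions are homotopy equivalences, hence each inclusion is one. This proves (T2).

Problem (12) has finitely many stationary values, because the stationary points in the relative interior of any one face share a value. By (T1) it therefore suffices to treat a level $\ell$ that is not a stationary value.

By Theorem 3(a) and (T2), increasing $\alpha$ does not change the homotopy type of $\{\Phi\le\ell\}$. By (T1) with $\epsilon=1/\alpha$, this is the type of $\{\Phi\le\ell,\ r=0\}$. The latter set can be identified with $\{h_1\le\ell\}$, where

$$h_\eta(x,u)=f(x)+\eta\big(u^Ts+\tfrac\beta2\|q\|^2\big),\qquad s=b-Ax,\qquad(x,u)\in S\times[0,\mu]^m.$$

Let $(x,u)$ be stationary for $h_\eta$ with $0<\eta\le1$. Since $\nabla_uh_\eta=\eta w$ and $r=0$, Step 2 above applies. By (18), $y\in S$ and $u^T(b-Ay)=0$. Stationarity in $x$ then gives

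$$0\le\nabla_xh_\eta^T(y-x)=-\beta q^T(I+\eta\beta C)q-(1+\eta)u^Ts.$$

Hence $q=0$ and $u^Ts=0$, so $h_\eta(x,u)$ is a stationary value of (12). The same conclusion is immediate for $\eta=0$. By (T2), $\{h_1\le\ell\}$ is homotopy equivalent to $\{h_0\le\ell\}=\{x\in S\mid f(x)\le\ell\}\times[0,\mu]^m$. □

When the feasible set is a cone, no face is empty and no bound on $u$ is needed.

**Theorem 5** (Polyhedral cones). Let $b=0$, $\beta>0$, $\beta\|C\|\le\frac12$ and $\alpha\beta\ge5H^2$. Then the stationary points of $\Phi$ on $Z_\infty$ are exactly the KKT triples, and $\inf_{Z_\infty}\Phi=\inf_Sf$. A KKT triple is a local (global) minimum of $\Phi$ if and only if $x$ is a local (global) solution of (12).

**Proof.** At a stationary point let $J=\{i\mid u_i>0\}$. Then $w\ge0$ and $w_J=0$, so $\rho_J(y)\le2\|r\|$ by (5). Since $0\in S_J$, (H1) and (7) give

$$\alpha\|r\|^2+\tfrac\beta2\|q\|^2+2u^Ts\le3H\|q\|\,\|r\|.$$

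As $2\alpha\beta>9H^2$, the point is a KKT triple.

For any $z\in Z_\infty$ the system $-s\le A\hat x\le0$ is solved by $0$, so it has a solution within $H\|r\|$ of $x$. By (14), $\inf\Phi\ge\inf_Sf$, and (15) gives the reverse inequality. This settles global minima, and Lemma 2 settles local minima. □

For $d=0$ the theorem says that $x^TCx\ge0$ on $\{x\mid Ax\le0\}$ if and only if the quadratic form $\Phi$ is nonnegative on $R^n\times R^{2m}_+$. Unlike Finsler's lemma, this requires no strict positivity.

An arbitrary feasible set can be reduced to a cone by homogenization, a device familiar from quadratic programs over the simplex [3].

**Theorem 6** (Unbounded feasible sets). Let $S$ be nonempty, and let $\lambda$ be a real number with $\lambda<\inf_Sf$. Let $\tilde\Phi$ be the quadratic penalty function on $R^{n+1}\times R_+^{2m+2}$ that Theorem 5 assigns to the problem

$$\text{minimize}\ F(x,t)=\tfrac12x^TCx+t\,d^Tx-\lambda t^2-t\quad\text{subject to}\quad Ax-tb\le0,\ \ -t\le0. \tag{19}$$

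Then $\inf\tilde\Phi$ is finite and negative. The map $(x,t,u,s)\mapsto x/t$ takes the stationary points, local minima and global minima of $\tilde\Phi$ that have negative value onto the stationary points, local solutions and global solutions of (12), respectively. At these points

$$\tilde\Phi=-\frac1{4(f(x/t)-\lambda)}.$$

Any other stationary point has $t=0$ and $\tilde\Phi=0$, and there is none if $S$ is bounded.

**Proof.** By Theorem 5 it suffices to study (19). The diffeomorphism $(\xi,t)\mapsto(t\xi,t)$ carries $S\times(0,\infty)$ onto the feasible points of (19) with $t>0$, and

$$F(t\xi,t)=t^2(f(\xi)-\lambda)-t.$$

Such a point is stationary exactly when $\xi$ is stationary for (12) and $t=1/(2(f(\xi)-\lambda))$. It is then a local minimum exactly when $\xi$ is a local solution. The minimum of $F(t\xi,t)$ over $t$ is $-1/(4(f(\xi)-\lambda))$, which is negative and increases with $f(\xi)$.

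If $t=0$, then $x$ is a recession direction of $S$. Since $f$ is bounded below on $S$, we have $F(x,0)=\frac12x^TCx\ge0$. This gives the assertions about the infimum and the global minima. If $(x,0)$ is stationary, differentiation along its ray gives $x^TCx=0$. For bounded $S$ the only candidate is the origin. It is not stationary, because the derivative of $F$ there in the direction $(\xi,1)$, $\xi\in S$, is $-1$. □

**Corollary 2.** For rational data, valid parameters for Theorem 3 (if $S$ is nonempty and bounded) and for Theorem 6 (if (12) has a solution) can be computed in polynomial time.

**Proof.** Let $\mathcal L$ be the length of the input. Standard determinant and vertex estimates [18] give explicit bounds of the form $2^{\operatorname{poly}(\mathcal L)}$ for $H$, $G$ and $\sigma$. They give one for a valid $1/\delta$ as well, since the least maximum-norm violation of an inconsistent face system is the positive optimal value of a linear program. A solvable rational quadratic program has a solution of polynomial bit length [20], which supplies $\lambda$. The conditions of the theorems remain sufficient when these quantities are replaced by their bounds. □

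We can now apply the SOR scheme of [16]. Let $M$ be the Hessian of the penalty function. Put $D_j=M_{jj}$ if $M_{jj}>0$, and $D_j=1$ otherwise.

**Algorithm 1** (SOR for the penalty problem). Choose $\omega\in(0,2)$ and a point $z^0$ satisfying the bounds. To obtain $z^{k+1}$ from $z^k$, take the components in order and replace $z_j$ by the projection of

$$z_j-\frac{\omega}{D_j}\,\frac{\partial\Phi}{\partial z_j}(z)$$

on its interval, always using the latest $z$.

The matrix $M$ need not be formed. For (13), its diagonal entries for $x_j$, $u_i$ and $s_i$ are

$$C_{jj}+\alpha\|A_{\cdot j}\|^2+\beta\|C_{\cdot j}\|^2,\qquad\beta\|A_i\|^2,\qquad\alpha,$$

where $A_{\cdot j}$ is a column and $A_i$ a row. If $r$ and $q$ are stored, (4) shows that an update of $x_j$ touches one column of $A$ and one of $C$. An update of $u_i$ touches one row of $A$, and an update of $s_i$ touches neither matrix. The cost of a sweep is thus proportional to $n+m$ plus the number of nonzeros in $A$ and $C$.

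**Theorem 7** (Linear convergence of Algorithm 1).

(a) Under the assumptions of Theorem 3, with $\alpha\ge\alpha_0$, the iterates converge R-linearly to a KKT triple of (12) from every $z^0\in Z_\mu$.

(b) Under the assumptions of Theorem 6, apply the algorithm to $\tilde\Phi$ from a point with $\tilde\Phi(z^0)<0$. Then $t^k>0$ eventually, and $x^k/t^k$ converges R-linearly to a stationary point of (12).

In either case, if $C$ is positive semidefinite, the limit gives a global solution.

**Proof.** We use the following theorem of Luo and Tseng [15]. Let a quadratic $h$ with symmetric Hessian $M$ be bounded below on a nonempty polyhedron $Z$, and let $2B-M$ have positive definite symmetric part. If $z^{k+1}\in Z$ satisfies

$$\big(\nabla h(z^k)+B(z^{k+1}-z^k)\big)^T(z-z^{k+1})\ge0\quad\text{for all }z\in Z,$$

then $h(z^k)$ is nonincreasing and $z^k$ converges R-linearly to a stationary point of $h$ on $Z$.

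Algorithm 1 has this form, with $B$ equal to $\operatorname{diag}(D_j/\omega)$ plus the strictly lower triangle of $M$. The symmetric part of $2B-M$ is diagonal, with entries $2D_j/\omega-M_{jj}>0$. Theorems 3 and 6 provide boundedness below and identify the limit, which in case (b) has negative value. The last assertion holds because stationary points of convex programs are global solutions. □

**Remark 1.** The function $\theta$ of [11] cannot play this role. Let $(\bar x,\bar u)$ satisfy the KKT conditions of (12), and let $J=\{i\mid\bar u_i>0\}$. Suppose that $C$ is positive definite on $\ker A_J$, as it is at a nondegenerate local solution, but that $\xi_0^TC\xi_0<0$ for some $\xi_0$. Minimizing this form over $\xi_0+\ker A_J$ gives $\xi$ and $\zeta$ with

$$C\xi+A^T\zeta=0,\qquad\zeta_{J'}=0,\qquad\xi^TC\xi<0.$$

Along $(\bar x+t\xi,\bar u+t\zeta)$ we have $\theta=f(\bar x)-\frac12t^2\xi^TC\xi$. So $(\bar x,\bar u)$ is not a local maximum of $\theta$ for any value of the penalty parameter.

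**Remark 2.** The parameter of [11] does not depend on $b$, whereas our $\alpha$ must. Consider minimizing a scalar $x$ subject to $-x\le\epsilon$, $-x\le-\epsilon$ and $x\le1$, where $|\epsilon|\le1$. The optimal value is $|\epsilon|$. Let $\Psi(z,\epsilon)$ be any function whose second derivative in $\epsilon$ is at most $c$, with $z$ in a fixed set. Then $\inf_z\Psi-\frac c2\epsilon^2$ is concave. If $\inf_z\Psi$ equals the optimal value at $\epsilon=0$ and $\epsilon=\pm\epsilon_0$, it follows that $c\ge2/\epsilon_0$. Thus no single function that is quadratic in $(z,b)$ has the correct minimum value for all right-hand sides.

These results concern exactness and do not assert efficiency. The threshold for $\alpha$ has polynomial bit length but may be exponentially large. The rate in Theorem 7 depends on the data, and in the nonconvex case the limit is only guaranteed to be stationary. Algorithm 1 has not been tested numerically.
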